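# A short proof of the $O(T\log T)$ bound for capacity acquisition in lot sizing under energy constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the single-item lot sizing problem with identical parallel machines and an energy limit in each period, known as *energy-LSP*. Costs are nonnegative, production and holding costs are linear and non-speculative, and the start-up cost is stationary. Rapine, Penz, Gicquel and Akbalik showed that an instance with $T$ periods can be solved in time $O(T\log T)$ in two cases: (i) start-ups use no energy and their cost is concave; (ii) production uses no energy and the start-up cost is linear. We give a shorter, self-contained proof of this theorem. It runs the usual backward recursion on stock levels once, with the capacity left as an unknown. A single heap represents the resulting function of the capacity, and the record of the heap operations is an explicit formula for the production cost.

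**Keywords:** lot sizing; capacity acquisition; energy constraints; piecewise linear functions; polynomial time algorithm.

## 1 Introduction

A plant with a limited energy supply has two linked decisions to make: how many machines to switch on, and when to produce. Rapine *et al.* [Rapine et al., 2018] modeled this situation as *energy-LSP*. Their main result, Theorem 2 of their paper, is an $O(T\log T)$ algorithm for the two cases listed in the abstract, under the cost assumptions recalled in Section 3. The algorithm evaluates the start-up cost $O(T)$ times.

Both cases reduce to choosing one capacity $C$ when the production of period $t$ is also subject to a given bound $F_t$. For a fixed $C$, a backward pass through the horizon gives an optimal plan. The difficulty is that $O(T)$ values of $C$ must be identified and compared, and that one pass for each of them takes quadratic time.

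Our contribution is a simpler way to overcome this difficulty. We make one backward pass for all values of $C$ together. The stock required at the end of a period is a constant plus a sum of terms $j\max\{a-C,0\}$, and moving back by one period creates at most two new terms. The production of a period is its demand plus the difference of two consecutive stocks, so it involves only the terms created or destroyed in that period. The whole production plan, as a function of $C$, is therefore described by $O(T)$ terms. This leads to a six-line loop with a single invariant, and proves the theorem for both discrete and continuous capacities.

Section 2 discusses earlier work and Section 3 states the model. Section 4 solves the capacity acquisition problem, and Section 5 deduces the theorem on *energy-LSP*. Section 6 comments on other acquisition costs, and Section 7 concludes.

## 2 Literature review

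Atamtürk and Hochbaum [Atamtürk and Hochbaum, 2001] studied lot sizing with capacity acquisition and subcontracting. For non-speculative linear costs and a concave acquisition cost, they solve the problem in linear time when the capacity is fixed, and in time $O(T^3)$ when it is not.

The closest work is [Rapine et al., 2018], which contains the only earlier proof of the theorem that we know. Its authors lower the capacity step by step and follow the decomposition of the optimal plan into blocks of saturated periods. This first gives an $O(T^2)$ algorithm. To reach $O(T\log T)$, they distinguish three kinds of events, maintain several aggregates per block, and combine a priority queue with sorted arrays and an amortized relabeling of the periods. We keep three ideas from their paper: the two reductions of Section 5, the optimality of producing as late as possible, and the minimization of a piecewise concave function at its breakpoints. All three are proved again below. The blocks, the events and the relabeling are no longer needed.

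The tools that replace them are known in other settings. Our recursion on stocks is the queueing recursion of Lindley [Lindley, 1952], read backward in time. Carrying a piecewise linear function through a recursion by inserting and deleting breakpoints is often called the *slope trick*. It is used by Johnson [Johnson, 2013] for the fused lasso and by Rote [Rote, 2019] for isotonic regression. Related $O(n\log n)$ methods solve quadratic resource allocation with nested constraints [Hochbaum and Hong, 1995; Schoot Uiterkamp et al., 2020]. Our inner loop is a form of the pooling step of Ayer *et al.* [Ayer et al., 1955]. What we add is the use of this technique with the capacity as the variable, and the observation that the cost can be read from the heap operations.

## 3 Problem formulation

In period $t=1,\dots,T$, the demand is $d_t$, the unit production cost is $c_t$ and the unit holding cost is $h_t$. An amount $E_t$ of energy is available, of which each unit produced takes $p_t$ and each start-up takes $w_t$. A running machine can make up to $U>0$ units per period, and starting $m$ machines in one period costs $f(m)$.

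The variables are the production $x_t$, the closing stock $s_t$, the number $m_t$ of running machines and the number $m_t^+$ of start-ups. With $s_0=m_0=0$, *energy-LSP* is the problem

$$\min\ \sum_{t=1}^T\big(f(m_t^+)+c_tx_t+h_ts_t\big)$$

subject to, for every $t$,

$$
\begin{aligned}
&s_{t-1}+x_t=s_t+d_t, &&(1)\\
&x_t\le Um_t, &&(2)\\
&p_tx_t+w_tm_t^+\le E_t, &&(3)\\
&m_t^+\ge m_t-m_{t-1}, &&(4)\\
&x_t,s_t\ge0,\qquad m_t,m_t^+\in\mathbb Z_+. &&(5)
\end{aligned}
$$

In the *continuous* version, $\mathbb Z_+$ is replaced by $\mathbb R_+$.

All data and costs are nonnegative, and costs are *non-speculative*: $c_t+h_t\ge c_{t+1}$ for $t<T$. The function $f$ is concave. Being also nonnegative on an unbounded domain, it is non-decreasing. Arithmetic operations, comparisons, roundings and evaluations of $f$ take constant time.

Put $\tilde c_t=c_t+h_t+\dots+h_T$ and $\tilde c_{T+1}=0$, so that $\tilde c_1\ge\dots\ge\tilde c_{T+1}=0$. By (1), $s_t=\sum_{u\le t}(x_u-d_u)$. The production and holding costs therefore add up to $\sum_t\tilde c_tx_t$ plus a constant, which we drop. For a real number $y$, we write $(y)^+=\max\{y,0\}$.

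## 4 Capacity acquisition problem

### 4.1 Preliminaries

Given bounds $F_1,\dots,F_T\in[0,\infty]$, the capacity acquisition problem is

$$
\min\Big\{f(M)+\sum_{t=1}^T\tilde c_tx_t\ :\ \text{(1)},\ \ s_t\ge0,\ \ 0\le x_t\le\min\{UM,F_t\}\ \text{ for all }t\Big\}.\tag{CA}
$$

The number $M$ of machines is a variable, which ranges over $\mathbb Z_+$ in the discrete version and over $\mathbb R_+$ in the continuous version. We call $C=UM$ the capacity. The pure capacity acquisition problem is the case where every $F_t$ is infinite.

### 4.2 Structure of an optimal solution

For every real $C$, define $S_T(C)=0$ and, for $t=T,\dots,1$,

$$
S_{t-1}(C)=\big(S_t(C)+d_t-\min\{C,F_t\}\big)^+,\qquad X_t(C)=d_t+S_t(C)-S_{t-1}(C).\tag{6}
$$

**Property 1** *A capacity $C\ge0$ admits a feasible plan if and only if $S_0(C)=0$. In that case the plan $x_t=X_t(C)$, $s_t=S_t(C)$ is optimal for this capacity.*

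**Proof.** A feasible plan satisfies $s_T\ge0$ and $s_{t-1}\ge(s_t+d_t-\min\{C,F_t\})^+$. Backward induction gives $s_t\ge S_t(C)$ for all $t$, and in particular $S_0(C)=0$.

Conversely, (6) gives $X_t(C)=\min\{S_t(C)+d_t,\,C,\,F_t\}$, so the proposed plan is feasible when $S_0(C)=0$. By (1), the production cost of any feasible plan is

$$\sum_{t=1}^T\tilde c_td_t+\sum_{t=1}^T(\tilde c_t-\tilde c_{t+1})s_t .$$

The coefficients of the stocks are nonnegative, and the proposed plan minimizes every stock. $\square$

For $C\ge0$ we have $S_t(C)+d_t\le d_t+\dots+d_T$. Replacing an infinite $F_t$ by the total demand thus leaves this plan unchanged, and from now on all the $F_t$ are finite.

It remains to minimize $f(M)+G(UM)$ subject to $S_0(UM)=0$, where

$$G(C)=\sum_{t=1}^T\tilde c_tX_t(C).$$

### 4.3 Description of the algorithm

The algorithm keeps a number $b$ and a multiset $H$ of pairs $(a,j)$, each made of a real *height* $a$ and a positive integer *width* $j$. The pairs are stored in a heap ordered by height. They represent the nonnegative, non-increasing function

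$$\Phi_H(C)=\sum_{(a,j)\in H}j\,(a-C)^+ .$$

If the pairs are drawn as rectangles standing side by side, $\Phi_H(C)$ is their area above level $C$. Each period adds one rectangle, and then cuts an area $-b$ off the top of the picture if $b$ is negative.

```
b ← 0;  H ← ∅
for t = T down to 1:
1    insert (F_t, 1) into H;  b ← b + d_t − F_t
2    if b < 0:
3        k ← 0
4        repeat  remove a highest pair (a, j) from H;  b ← b + j·a;  k ← k + j
5        until   no pair of H has height greater than b/k
6        insert (b/k, k) into H;  b ← 0
```

Each iteration makes at most two insertions. In total there are at most $2T$ insertions, hence at most $2T$ removals, and the running time is $O(T\log T)$.

**Property 2** *At the end of iteration $t$, we have $b\ge0$ and $S_{t-1}(C)=b+\Phi_H(C)$ for all $C$.*

**Proof.** Initially $b+\Phi_H=0=S_T$. Suppose that $b+\Phi_H=S_t$ when iteration $t$ begins. Since $\min\{C,F_t\}=F_t-(F_t-C)^+$, line 1 turns $b+\Phi_H$ into the non-increasing function

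$$\psi(C)=S_t(C)+d_t-\min\{C,F_t\}.$$

By (6), the iteration has to end with $(\psi)^+$. If $b\ge0$ after line 1, then $\psi\ge0$ and we are done.

Otherwise, let $R$ be the pairs removed in line 4, let $H'$ be the pairs that remain, and let $z=b/k$ be the height inserted in line 6. The heights in $H'$ are at most $z$, by line 5. The heights in $R$ exceed $z$. Indeed, let $(a,j)$ be the last pair removed, which is a lowest pair of $R$. Just before its removal we have $b<ka$, either because $b<0$ and $k=0$, or because the test of line 5 has just failed. The removal adds $ja$ to both sides, so $z<a$.

For $C\le z$, each pair of $R$ therefore contributes $j(a-C)$ to $\psi(C)$. Line 4 has added exactly these coefficients $ja$ and $j$ to $b$ and $k$, so

$$\psi(C)=k(z-C)+\Phi_{H'}(C)\ge0\qquad\text{for }C\le z .$$

In particular $\psi(z)=0$. For $C\ge z$ it follows that $\psi(C)\le0$, while $\Phi_{H'}(C)=0$. Hence $(\psi(C))^+=k(z-C)^++\Phi_{H'}(C)$ for all $C$, which is the function represented after line 6. $\square$

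Properties 1 and 2 settle feasibility. If the final value of $b$ is positive, no capacity is feasible. Otherwise, the feasible capacities are those $C\ge C_{\min}$, where $C_{\min}$ is the larger of $0$ and the greatest height in the final heap.

To obtain the cost, we record the heap operations in a list $L$. During iteration $t$, the removal of a pair $(a,j)$ is recorded as $(a,\,j\tilde c_t)$, and its insertion as $(a,\,-j\tilde c_t)$. The list has at most $4T$ entries.

**Property 3** *There is a constant $K$ such that, for all $C$,*

$$G(C)=K+\sum_{(a,\gamma)\in L}\gamma\,(a-C)^+.\tag{7}$$

**Proof.** By Property 2, $X_t(C)=d_t+S_t(C)-S_{t-1}(C)$ equals a constant, plus the terms $j(a-C)^+$ removed in iteration $t$, minus those inserted in iteration $t$. Multiply by $\tilde c_t$ and sum over $t$. $\square$

Call *cut points* the number $C_{\min}/U$ and the numbers $a/U$ with $(a,\gamma)\in L$ and $a>C_{\min}$. They divide the feasible range $[C_{\min}/U,\infty)$ into $O(T)$ intervals. By (7), $G(UM)$ is affine in $M$ on each interval and constant on the last one. The objective $f(M)+G(UM)$ is thus concave on each interval and non-decreasing on the last one.

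In the continuous version, some cut point is therefore optimal. In the discrete version, the first or the last integer of some interval is optimal, and this integer is the floor or the ceiling of a cut point. In both versions we have $O(T)$ candidates for $M$, after discarding those below $C_{\min}/U$.

To compare the candidates, write (7) as

$$G(C)-K=\sum_{(a,\gamma)\in L:\ a>C}\gamma a\ -\ C\sum_{(a,\gamma)\in L:\ a>C}\gamma .$$

Sort the candidates and the list $L$ in decreasing order. One scan with two running sums then gives $G(UM)-K$ for all candidates. We add $f(M)$, select the best candidate and compute its plan by (6). This proves the following theorem.

**Theorem 1** *Let $f$ be nonnegative and concave, and let $\tilde c_1\ge\dots\ge\tilde c_T\ge0$. Problem (CA), discrete or continuous, can be solved or shown infeasible in time $O(T\log T)$, with $O(T)$ evaluations of $f$.*

### 4.4 Illustrative example

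We take the demands $d=(10,12,6,20,8,14)$ used in [Rapine et al., 2018] and add the bounds $F=(15,15,15,16,15,15)$. The algorithm runs as follows.

| $t$ | $b$ after line 1 | pairs removed | $H$ at the end | $b$ at the end |
|---|---|---|---|---|
| 6 | $-1$ | $(15,1)$ | $(14,1)$ | 0 |
| 5 | $-7$ | $(15,1),(14,1)$ | $(11,2)$ | 0 |
| 4 | $4$ | none | $(16,1),(11,2)$ | 4 |
| 3 | $-5$ | $(16,1),(15,1)$ | $(13,2),(11,2)$ | 0 |
| 2 | $-3$ | $(15,1),(13,2)$ | $(38/3,3),(11,2)$ | 0 |
| 1 | $-5$ | $(15,1),(38/3,3)$ | $(12,4),(11,2)$ | 0 |

Thus $C_{\min}=12$. Let $c_t=0$ and $h_t=1$, so that $\tilde c_t=7-t$. For $C\ge12$, collecting the entries of $L$ with equal heights gives

$$G(C)-K=(16-C)^++(14-C)^++2(13-C)^++3(38/3-C)^+ .$$

With $U=1$ and $f(M)=4M$, the integer candidates $12,13,14,15,16$ have values $58,56,58,61,64$. The optimum is $M=13$, with the plan $x=(10,12,13,13,9,13)$.

## 5 Polynomial time algorithms for *energy-LSP*

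We now reduce both cases of *energy-LSP* to (CA), following [Rapine et al., 2018]. A quotient with denominator $0$ is read as $+\infty$. For a feasible solution of *energy-LSP*, let $M=\sum_tm_t^+$. Constraint (4) gives

$$m_t\le m_1^++\dots+m_t^+\le M.\tag{8}$$

### 5.1 Case with $w=0$ and concave start-up costs

Set $F_t=E_t/p_t$. By (2), (3) and (8), a feasible solution satisfies $x_t\le\min\{UM,F_t\}$. Concavity gives $f(m)+f(m')\ge f(m+m')+f(0)$, so its start-up cost is at least $f(M)+(T-1)f(0)$.

Conversely, any solution of (CA) is realized with exactly this start-up cost, by starting all $M$ machines in period 1 and leaving them on. The two problems are therefore equivalent, up to the constant $(T-1)f(0)$.

### 5.2 Case with $p=0$ and linear start-up costs

Constraint (3) now reads $m_t^+\le n_t$, where $n_t=\lfloor E_t/w_t\rfloor$. In the continuous version the rounding is omitted. Set $N_t=n_1+\dots+n_t$ and $F_t=UN_t$. By (2) and (8), a feasible solution satisfies $x_t\le\min\{UM,F_t\}$, and by linearity its start-up cost is $f(M)$.

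Conversely, given a solution of (CA), put $m_t=\min\{M,N_t\}$ and $m_t^+=m_t-m_{t-1}$. Then $0\le m_t^+\le n_t$ and $x_t\le Um_t$, and the start-up cost is $f(m_T)\le f(M)$. An optimal solution of (CA) thus yields an optimal solution of *energy-LSP*.

Both reductions take linear time and preserve feasibility. Theorem 1 now gives the main result.

**Theorem 2** [Rapine et al., 2018] *Consider energy-LSP, discrete or continuous, with nonnegative data and costs, non-speculative production costs and a stationary start-up cost $f$. Suppose that either*

*(i) $w_t=0$ for all $t$ and $f$ is concave, or*

*(ii) $p_t=0$ for all $t$ and $f$ is linear.*

*Then an optimal solution is found, or infeasibility is detected, in time $O(T\log T)$ and with $O(T)$ evaluations of $f$.*

## 6 Extension to more general acquisition cost functions

Formula (7) does not depend on $f$, so it also serves for the piecewise costs considered in [Rapine et al., 2018]. Suppose that in (CA) the variable $M$ ranges over $\{0,\dots,\bar M\}$, with $\bar M\ge2$. Suppose also that this range is given as $r$ consecutive intervals, on each of which $f$ is concave or convex.

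Subdividing the feasible range at the ends of these intervals and at the cut points leaves $O(T+r)$ pieces. On each piece $G(UM)$ is affine, with coefficients given by the scan of Section 4.3. The best integer of a concave piece is its first or its last one. The best integer of a convex piece is found by binary search on the differences of consecutive objective values. The total time is $O(T\log T+(T+r)\log\bar M)$. This remark concerns (CA) only, since the reductions of Section 5 use the concavity or the linearity of $f$.

## 7 Conclusion and perspectives

We have given a short proof of the $O(T\log T)$ bound for the two cases of *energy-LSP* in Theorem 2. Treating the capacity as an unknown in the backward recursion gives the feasible capacities, the breakpoints of the cost and its slopes in one pass. The time-varying energy bounds need no separate treatment, since each of them is one more insertion into the heap.

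The argument requires the latest possible plan to be optimal for every capacity, and so it does not cover speculative costs. Nor does it cover the case where start-ups and production both consume energy. It would be interesting to know whether a similar recursion can accommodate subcontracting.
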